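# SPEED OF ESTIMATION IN TIME-OF-FLIGHT EMISSION TOMOGRAPHY WITH UNKNOWN ATTENUATION

Claude

*Autonomous unpublished manuscript*

A time-of-flight scanner records, for each detected emission, a line and a noisy position on that line. We ask how much is lost when the probability of detection is an unknown function of the line, assumed only to be measurable and bounded away from zero. The main tool is a quadratic inequality of integral geometry. It shows that, for uniformly bounded densities on a bounded region in two or three dimensions, the squared line integrals depend in a Lipschitz manner, in $L^2$, on the means and variances along the lines. Attenuation does not affect these means and variances.

We then study a planar model on the unit disc. The timing error has a known law, subject to mild moment and density conditions, and scale $\sigma\le1$. The image is a bounded density with chord averages bounded below and with $p>0$ square-integrable derivatives. For integrated square error weighted by $(1-|x|^2)^2$, the minimax risk has exact order $n^{-p/(p+1)}+(\sigma/n)^{2p/(2p+3)}$, uniformly in $n$ and $\sigma$, whether or not the attenuation is known. The rate is attained by solving convex least squares problems. At the rim of the disc there is a real loss: for unweighted error and Gaussian timing error of unit scale, the Johnstone–Silverman rate cannot be attained on their smoothness classes when the attenuation is unknown.

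*Key words and phrases.* Attenuation, Blaschke–Petkantschin formula, equivalent sample size, minimax, nonlinear inverse problem, positron emission tomography, Radon transform, stability, time of flight.

## 1. Introduction

In positron emission tomography (PET), each radioactive decay sends two photons in opposite directions. A conventional scanner learns only the line along which they travelled. A time-of-flight scanner also compares their arrival times, and so locates the decay on the line up to a random error. In either machine many photon pairs are absorbed or scattered, in a proportion that varies from line to line. This *attenuation* is usually measured in a separate X-ray or transmission scan. The second scan adds to the radiation dose, may be misaligned with the first, and is sometimes unavailable.

Johnstone and Silverman (1990) measured the information in a conventional scan by its minimax risk and by the size of an equivalent sample of directly observed decays. They showed that known attenuation leaves the rate of convergence unchanged. In closing, they asked for an extension that would weigh the benefit of timing against a loss of counts.

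There are two possible benefits. Timing makes each count more informative, and it may make the second scan unnecessary. The latter possibility leads outside the theory of linear inverse problems, since the data depend on the product of two unknown functions. We shall show that, in an idealized model and up to constant factors, both benefits are available together. Timing to within a fraction $\sigma$ of the radius of the body multiplies the effective number of counts by $1/\sigma$, until the accuracy of direct observation is reached. The whole of this gain survives when the attenuation is unknown and arbitrarily irregular.

The model is set out in Section 2 and the conclusions are stated in Section 3. In Section 4 we prove global stability estimates that need no smoothness of either unknown. In Section 5 we use them to construct an estimator. Lower bounds are derived in Section 6, including one which shows that the rim of the body behaves differently from the interior. Section 7 contains some concluding remarks.

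There is a large literature on time-of-flight reconstruction. A variance reduction proportional to $1/\sigma$ was calculated for uniform objects by Tomitani (1981) and Budinger (1983). The work closest to ours is that of Defrise, Rezaei and Nuyts (2012). For a Gaussian timing profile, they used a differential consistency condition to show that noiseless data determine the attenuation factors up to a constant. Likelihood algorithms for the joint problem were given by Rezaei et al. (2012) and Rezaei, Defrise and Nuyts (2014); the likelihood is not concave. Nuyts, Defrise, Morel and Lecoq (2024) studied signal-to-noise ratios for joint estimation, and Berker and Li (2016) survey the field. We know of no earlier global stability estimate without smoothness, or minimax theorem, for the joint problem. Rates for tomography without timing may be found in Korostelev and Tsybakov (1993).

## 2. Mathematical model and technical preliminaries

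**2.1. Moments along lines.** Let $dL$ be the invariant measure on oriented lines in $\mathbf R^d$. Write $h_L(t)$ for the restriction of a function $h$ to $L$, parametrized by arc length. For $f\ge0$ put $\rho(L)=\int f_L\,dt$. Where $\rho>0$, let $m(L)$ and $v(L)$ be the mean and variance of the density $f_L/\rho$. Primes will mark the same quantities for a second function $f'$. Among densities with a given upper bound the uniform has least variance, so

$$f\le A\quad\Longrightarrow\quad v\ge\rho^2/(12A^2).\tag{2.1}$$

We shall use the Blaschke–Petkantschin formula [Schneider and Weil (2008), Section 7.2]. If $x(t)$ is the point of $L$ with coordinate $t$, then, for a constant $c_d>0$,

$$\iiint F\{x(t),x(t')\}\,|t-t'|^{d-1}\,dt\,dt'\,dL=c_d\iint F(x,y)\,dx\,dy.\tag{2.2}$$

**2.2. The timed experiment.** Let $B$ be the unit disc and $\mu$ the uniform probability measure on it. Functions on $B$ are extended by zero. The line $L=(s,\varphi)$, with $|s|<1$ and $0\le\varphi<2\pi$, consists of the points $su_\varphi+tu_\varphi^\perp$, where $u_\varphi=(\cos\varphi,\sin\varphi)$. Its chord has half-length $\ell=(1-s^2)^{1/2}$. Put $dL=ds\,d\varphi$ and $d\lambda=\pi^{-2}\ell\,dL$, a probability measure. Define

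$$P_rh(L)=\frac1{2\ell}\int_{-\ell}^{\ell}t^rh_L(t)\,dt,\qquad r=0,1,2.$$

Thus $P=P_0$ is the chord average used by Johnstone and Silverman.

A decay occurs at a point with density $f$ relative to $\mu$, and $L$ is a line through that point with uniformly distributed direction. Let $U$ be the coordinate of the point on $L$, and put

$$T=U+\sigma\xi,\qquad 0<\sigma\le1.$$

The error $\xi$ is independent of everything else. Both $\sigma$ and the density $k$ of $\xi$ are known, and

$$E\xi=0,\qquad E\xi^4<\infty,\qquad \sup_z\,(1+z^2)k(z)<\infty.\tag{2.3}$$

The last condition is needed only for lower bounds.

The pair $(L,T)$ is recorded with probability $a(L)$. Here $a$ belongs to the class $\mathcal A$ of all measurable functions with $a_0\le a\le1$, for a fixed $a_0\in(0,1)$. It may therefore incorporate detector efficiencies as well as attenuation. We observe $n$ independent recorded pairs, and denote their common law by $Q_{f,a}$. Since $f$ is a probability density, we do not attempt to estimate the total activity, which is confounded with the scale of $a$.

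Under $Q_{f,a}$ the line has density $\nu=aPf/\int aPf\,d\lambda$ relative to $\lambda$. Given $L$, the position $U$ has density $f_L/\rho$, so the conditional density $q_L$ of $T$ does not involve $a$. In particular, if $Y_1=T$ and $Y_2=T^2-\sigma^2E\xi^2$, then

$$E(Y_r\mid L)=m_r(L):=P_rf(L)/Pf(L),\qquad E(Y_r^2\mid L)\le b^2,\qquad r=1,2,\tag{2.4}$$

where $b$ depends only on $k$. Of course $m=m_1$ and $v=m_2-m_1^2$.

**2.3. Smoothness classes and loss functions.** Fix $A>1$, $C>0$ and $p>0$, and let $W^p$ be the $L^2$ Sobolev space of order $p$. Define

$$\mathcal B=\Big\{f:\int f\,d\mu=1,\ 0\le f\le A,\ Pf\ge1/A\Big\},\qquad \mathcal F=\{f\in\mathcal B:\|f-1\|_{W^p(B)}\le C\}.$$

Images in $\mathcal B$ may have regions of zero activity, and those in $\mathcal F$ may have jumps along curves if $p<\frac12$. For $f\in\mathcal B$ we have $a_0/A\le\nu\le A/a_0$.

The notation $\lesssim$ denotes inequality up to a constant depending only on $A$, $C$, $p$, $a_0$ and $k$, and $\approx$ denotes inequality in both directions. The constants never depend on $n$, $\sigma$, $f$ or $a$.

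Put $w(x)=1-|x|^2$. Our measure of error is

$$M(\hat f;f,a)=E\int_B w^2(\hat f-f)^2\,d\mu .$$

Up to a constant, it bounds the ordinary mean integrated square error on any smaller concentric disc. We write $\|\cdot\|$ for the norm of $L^2(\mathbf R^2)$, and we shall also need the norm

$$[g]_\sigma^2=\int_{\mathbf R^2}\Big|\int g(x)e^{i\zeta\cdot x}\,dx\Big|^2\frac{d\zeta}{1+\sigma|\zeta|}.$$

This behaves like the $L^2$ norm at frequencies below $1/\sigma$, and is weaker by half a derivative at higher frequencies.

**2.4. Approximating spaces.** The following two propositions are proved in the Appendix. Let $U_j$ be the Chebyshev polynomials of the second kind. For an integer $K\ge1$, let $\mathcal S_K$ be the span of $U_j(s)\cos l\varphi$ and $U_j(s)\sin l\varphi$ for $0\le j,l\le K$.

**PROPOSITION 2.1.** *If $f\in\mathcal F$, the distances in $L^2(\lambda)$ from $m_1$ and $m_2$ to $\mathcal S_K$ are $\lesssim K^{-p-1/2}$.*

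**PROPOSITION 2.2.** *There is a space $\mathcal V_K$ of piecewise polynomials on $B$, of dimension $\lesssim K^2$, whose $L^2$ projection $\Pi$ satisfies*

$$\|g-\Pi g\|\lesssim K^{-p}\|g\|_{W^p(B)},\qquad(1+\sigma K)[g-\Pi g]_\sigma^2\lesssim\|g-\Pi g\|^2.\tag{2.5}$$

*Moreover, for $g\in\mathcal V_K$ and every line $L$,*

$$\|g\|^2\lesssim(1+\sigma K)[g]_\sigma^2,\qquad\int g_L^2\,dt\lesssim\min(\ell K^2,K)\|g\|^2.\tag{2.6}$$

## 3. Main conclusions of the paper

**3.1. Stability.** Attenuation hides $\rho$ but leaves $m$ and $v$ observable. Our first result shows that $\rho$ can be recovered stably from them. It assumes nothing about smoothness or the shape of the support.

**THEOREM 3.1.** *Let $d=2$ or $3$. Let $f$ and $f'$ be compactly supported functions on $\mathbf R^d$ with values in $[0,A]$ and equal integrals. Then*

$$\int(\rho^2-\rho'^2)^2\,dL\le96A^2\int_{\rho\rho'>0}\big\{\rho\rho'(m-m')^2+6A^2(v-v')^2\big\}\,dL.$$

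We next return to the planar experiment. Let $H^2=\int(\sqrt{dQ_{f,a}}-\sqrt{dQ_{f',a'}})^2$ be the squared Hellinger distance, and put $H_L^2=\int(\sqrt{q_L}-\sqrt{q'_L})^2\,dt$.

**THEOREM 3.2.** *Let $a,a'\in\mathcal A$.*

(a) *If $f$ and $f'$ are densities on $B$ bounded by $A$, then $\int(\rho^2-\rho'^2)^2\,dL\lesssim H^{8/5}$.*

(b) *If $f,f'\in\mathcal B$, then*

$$[w(f-f')]_\sigma^2\ \lesssim\ \int H_L^2\,d\lambda\ \lesssim\ H^2.\tag{3.1}$$

No closeness of $f$ to $f'$, or of $a$ to $a'$, is required. Part (b) allows entropy bounds for the unattenuated experiment to be used when the attenuation is unknown.

**COROLLARY 3.1.** *Let $\mathcal G\subset\mathcal B$. Suppose that $\{Q_{f,1}:f\in\mathcal G\}$ is covered by Hellinger balls of radius $\varepsilon$ about $N$ of its members, where $\log(2N)\le n\varepsilon^2$. Then some estimator, not depending on $a$, satisfies $E[w(\hat f-f)]_\sigma^2\lesssim\varepsilon^2$ for all $f\in\mathcal G$ and $a\in\mathcal A$.*

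**3.2. Minimax rates and equivalent sample sizes.** The minimax risks for known and for unknown attenuation are

$$r_a(n,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F}M(\hat f;f,a),\qquad r(n,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F,\,a\in\mathcal A}M(\hat f;f,a).$$

**THEOREM 3.3.** *Assume (2.3). For every $p>0$, uniformly in $n\ge2$, $0<\sigma\le1$ and $a\in\mathcal A$,*

$$r(n,\sigma)\approx r_a(n,\sigma)\approx n^{-p/(p+1)}+(\sigma/n)^{2p/(2p+3)}.\tag{3.2}$$

Table 1 compares this with the rates for direct observation and for a conventional scan, over the same class and with the same loss. These two rates are checked in Section 6.1.

TABLE 1. *Orders of magnitude for $n$ recorded counts.*

| Experiment | Minimax risk | Equivalent direct sample size |
|---|---|---|
| Direct observation | $n^{-p/(p+1)}$ | $n$ |
| No timing, no attenuation | $n^{-2p/(2p+3)}$ | $n^{(2p+2)/(2p+3)}$ |
| Timing, attenuation known or unknown | (3.2) | $\min\{n,(n/\sigma)^{(2p+2)/(2p+3)}\}$ |

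If $\sigma\ge n^{-1/(2p+2)}$, then $n$ timed counts with no attenuation measurement are worth of the order of $n/\sigma$ conventional counts. Timing therefore compensates for a reduction in the number of counts by a factor of order $\sigma$. For smaller $\sigma$ the timed counts are as good, in order, as direct observations.

**3.3. The rim.** On a short chord, timing says little about position. The weight $w$ allows for this, and the effect is real. Let $\mathcal F_{p,C}$ be the ellipsoid (2.9) of Johnstone and Silverman (1990), which permits more roughness near the rim than $W^p(B)$ does. Their rate for unweighted error, with known attenuation and no timing, is $n^{-2p/(2p+4)}$.

**THEOREM 3.4.** *Let $\xi$ be standard normal and $\sigma=1$. Then (3.1) is false if $w$ is omitted. Moreover, for $p\ge1$,*

$$\inf_{\hat f}\ \sup_{f\in\mathcal F_{p,C}\cap\mathcal B,\ a\in\mathcal A}E\int(\hat f-f)^2\,d\mu\gtrsim n^{-2p/(2p+5)}.$$

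## 4. Quadratic inequalities and stability

**4.1. Arbitrary images.** For a bounded, compactly supported $h$ define

$$N_h(L)=\int h_L\,dt\int t^2h_L\,dt-\Big(\int th_L\,dt\Big)^2=\frac12\iint(t-t')^2h_L(t)h_L(t')\,dt\,dt'.$$

If $h_L$ is a nonzero multiple of a density, then $N_h(L)>0$. A change in the image that mimics a change in attenuation is of this kind. The next lemma shows that such lines cannot predominate.

**LEMMA 4.1.** *If $d=2$ or $3$ and $\int h\,dx=0$, then $\int N_h\,dL\le0$.*

PROOF. By (2.2), the integral is $\frac12c_d\iint|x-y|^{3-d}h(x)h(y)\,dx\,dy$. This vanishes if $d=3$. If $d=2$, then $|x-y|$ is a positive multiple of
$$\iint(1\{x\cdot u_\varphi\le s\}-1\{y\cdot u_\varphi\le s\})^2\,ds\,d\varphi.$$
The integral is therefore a negative multiple of $\iint(\int_{x\cdot u_\varphi\le s}h\,dx)^2\,ds\,d\varphi$. □

PROOF OF THEOREM 3.1. Take $h=f-f'$, and put $\rho_*=\max(\rho,\rho')$ and $X=\rho_*|\rho-\rho'|$. On a line with $\rho\ge\rho'>0$,

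$$\begin{aligned}N_h&=\rho^2v+\rho'^2v'-\rho\rho'\{v+v'+(m-m')^2\}\\&=v(\rho-\rho')^2+\rho'(\rho-\rho')(v-v')-\rho\rho'(m-m')^2\\&\ge X^2/(12A^2)-X|v-v'|-\rho\rho'(m-m')^2,\end{aligned}$$

by (2.1). The same bound holds when $\rho'\ge\rho>0$. When $\rho\rho'=0$, (2.1) gives $N_h\ge X^2/(12A^2)$. Hence, by Lemma 4.1,

$$\frac1{12A^2}\int X^2\,dL\le\int_{\rho\rho'>0}\{X|v-v'|+\rho\rho'(m-m')^2\}\,dL.\tag{4.1}$$

To finish, use

$$X|v-v'|\le X^2/(24A^2)+6A^2(v-v')^2\tag{4.2}$$

and $X\ge\frac12|\rho^2-\rho'^2|$. □

**4.2. A weighted inequality on the disc.** The observed lines have density of order $\ell$ relative to $dL$. To obtain exact rates we need Lemma 4.1 with this weight inserted.

**LEMMA 4.2.** *If $h$ is bounded on $B$ and $\int h\,d\mu=0$, then*

$$\int\ell^2\{P_0h\,P_2h-(P_1h)^2\}\,d\lambda\le0.$$

PROOF. The integral is a positive multiple of $\int\ell N_h\,dL$. By (2.2), it is a positive multiple of $\iint\Gamma(x,y)h(x)h(y)\,dx\,dy$, where $\Gamma(x,y)$ is $|x-y|$ times the half-length of the chord through $x$ and $y$. That chord is at distance $|x_1y_2-x_2y_1|/|x-y|$ from the origin, so

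$$\Gamma(x,y)^2=|x-y|^2-(x_1y_2-x_2y_1)^2=(1-x\cdot y)^2-w(x)w(y).$$

For $0\le z\le1$ we have $(1-z)^{1/2}=1-\sum_{j\ge1}\gamma_jz^j$, where $\gamma_j>0$ and $\sum\gamma_j=1$. Therefore

$$\Gamma(x,y)=1-x\cdot y-\sum_{j\ge1}\gamma_j\,w(x)^jw(y)^j(1-x\cdot y)^{1-2j}.$$

The $j$th term is bounded by $2\gamma_j$, so the series converges uniformly. Each term is a positive definite kernel on the open disc, because $(1-x\cdot y)^{1-2j}$ is a power series in $x\cdot y$ with nonnegative coefficients. The kernel $x\cdot y$ is also positive definite. The constant $1$ contributes nothing, since $h$ has integral zero. □

In the Klein model of the hyperbolic plane, $\Gamma/\{w(x)w(y)\}^{1/2}$ is the hyperbolic sine of the distance. The sign property of $\Gamma$ is thus related to the negative type of hyperbolic distance [Faraut and Harzallah (1974)].

**PROPOSITION 4.1.** *Let $f\in\mathcal B$ have conditional moments $m_1$ and $m_2$. Let $f'$ be any bounded density on $B$, and put $e_r=P_rf'-m_rPf'$. Then*

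$$\int\ell^4(Pf'-Pf)^2\,d\lambda\le51A^8\int(e_1^2+e_2^2)\,d\lambda.$$

PROOF. Put $h=f'-f$ and $e=e_2-2m_1e_1$. Since $P_rh=e_r+m_rPh$,

$$P_0h\,P_2h-(P_1h)^2=v(Ph)^2+e\,Ph-e_1^2\ge\tfrac12v(Ph)^2-e^2/(2v)-e_1^2.$$

Lemma 4.2 gives $\int\ell^2v(Ph)^2\,d\lambda\le\int\ell^2(e^2/v+2e_1^2)\,d\lambda$. Now $\rho\ge2\ell/A$, so (2.1) gives $v\ge\ell^2/(3A^4)$. Also $e^2\le5(e_1^2+e_2^2)$. The result follows. □

**4.3. Higher frequencies along the line.** Two moments suffice to remove the attenuation. To obtain the gain $1/\sigma$ we must use all the frequencies that the timing resolves.

Let $\phi$ be the characteristic function of $\xi$. Choose $\omega_0>0$ so that $|\phi|\ge\frac12$ on $[-\omega_0,\omega_0]$, and put $\Omega=\omega_0/\sigma$. Write $\|\cdot\|_\Omega$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(-\Omega,\Omega)$. For $|\omega|\le\Omega$ define

$$G_Lg(\omega)=\int g_L(t)e^{i\omega t}\,dt,\qquad Z(\omega)=\Big(\ell^2+\frac{\partial^2}{\partial\omega^2}\Big)\frac{e^{i\omega T}}{\phi(\sigma\omega)},$$

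and put $|g|_L^2=\ell^{-1}\|G_Lg\|_\Omega^2$.

**LEMMA 4.3.** *For $g\in L^2(B)$,*

$$\int|g|_L^2\,d\lambda\approx[g]_\sigma^2.\tag{4.3}$$

*For $f\in\mathcal B$ and $\eta\in L^2(-\Omega,\Omega)$,*

$$E(Z\mid L)=\frac{G_L(wf)}{2\ell Pf},\qquad E\{|\langle Z,\eta\rangle|^2\mid L\}\lesssim\frac{\|\eta\|_\Omega^2}{\ell},\qquad|wf|_L^2\lesssim\ell^4.\tag{4.4}$$

PROOF. Apply Plancherel's theorem in $s$. The left side of (4.3) becomes a constant times the integral of the squared modulus of the Fourier transform of $g$, weighted at $\zeta$ by the proportion of angles with $|\zeta\cdot u_\varphi^\perp|\le\Omega$. This proportion is $(2/\pi)\arcsin\min(1,\Omega/|\zeta|)\approx(1+\sigma|\zeta|)^{-1}$, which proves (4.3).

Next, $E(Z\mid L)=E\{(\ell^2-U^2)e^{i\omega U}\mid L\}$ and $w_L(t)=\ell^2-t^2$. This gives the first assertion of (4.4). The third follows from Plancherel's theorem and $w_L\le\ell^2$.

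For the second, write $Z(\omega)=\sum_{r=0}^2c_r(\omega)T^re^{i\omega T}$, where $|c_r|\lesssim1$. Then $\langle Z,\eta\rangle=\sum T^rF_r(T)$ with $\int|F_r|^2\,dt\lesssim\|\eta\|_\Omega^2$. The conditional density of $U$ is at most $A^2/(2\ell)$ and vanishes outside $[-1,1]$. Hence

$$(1+t^4)q_L(t)\le\frac{A^2}{2\ell}E\{1+(1+|\xi|)^4\}\lesssim\ell^{-1},$$

and the assertion follows. □

PROOF OF THEOREM 3.2. On a line with $\rho\rho'>0$, put $\beta=1-H_L^2/2$. The contribution of that line to $H^2$ is

$$\nu+\nu'-2\beta(\nu\nu')^{1/2}\ge\max(\nu,\nu')(1-\beta^2)\ge\tfrac12\max(\nu,\nu')H_L^2.$$

Since $\nu\ge a_0Pf$ and $\nu'\ge a_0Pf'$, we obtain $\int_{\rho\rho'>0}\rho_*H_L^2\,dL\lesssim H^2$. For $f\in\mathcal B$ this gives the second inequality of (3.1). By the Cauchy–Schwarz inequality, any function $F$ satisfies

$$\Big|\int F(q_L-q_L')\,dt\Big|^2\le2H_L^2\int|F|^2(q_L+q'_L)\,dt.\tag{4.5}$$

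With (2.4), this shows that $|m_r-m_r'|\lesssim H_L$, and hence that $|v-v'|\lesssim H_L$.

To prove (a), return to (4.1) and let $\tau>0$. Where $\rho_*\ge\tau$, use (4.2) and $H_L^2\le\rho_*H_L^2/\tau$. Elsewhere use $X\le\tau^{3/2}\rho_*^{1/2}$ and the Cauchy–Schwarz inequality. The result is

$$\int X^2\,dL\lesssim H^2+H^2/\tau+\tau^{3/2}H.$$

Take $\tau=H^{2/5}$, or any $\tau$ if $H=0$.

To prove (b), note that $e_r=(m_r'-m_r)Pf'$. Proposition 4.1 therefore gives $\int\ell^4(Pf'-Pf)^2\,d\lambda\lesssim\int H_L^2\,d\lambda$. By (4.4) and (4.5), $\|E'(Z\mid L)-E(Z\mid L)\|_\Omega^2\lesssim H_L^2/\ell$. Furthermore,

$$G_L(wf'-wf)=2\ell Pf'\{E'(Z\mid L)-E(Z\mid L)\}+(Pf'/Pf-1)G_L(wf).$$

Thus $|wf'-wf|_L^2\lesssim H_L^2+\ell^4(Pf'-Pf)^2$. Integrate and apply (4.3). □

PROOF OF COROLLARY 3.1. We use the rho-estimator of Baraud and Birgé (2018). It selects one of $N$ candidate densities, using only their ratios at the observations. Its squared Hellinger risk is at most a universal constant times the sum of $\log(2N)/n$ and the squared distance from the true density to the nearest candidate.

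Take the candidates $\nu(L)q'_L(t)$, where $\nu$ is the true line density and $f'$ runs through the $N$ centres. The unknown $\nu$ cancels from the ratios. The squared distance from a candidate to the truth is $\approx\int H_L^2\,d\lambda$. By the second inequality of (3.1), with $a=a'=1$, this is $\lesssim\varepsilon^2$ for some candidate. The first inequality of (3.1) completes the proof. □

## 5. An estimator attaining the minimax rate

We now prove the upper bound in Theorem 3.3. Split the sample into two halves, and put

$$K_0=\lceil n^{1/(2p+3)}\rceil,\qquad K=\big\lceil\min\{n^{1/(2p+2)},(n/\sigma)^{1/(2p+3)}\}\big\rceil.$$

Then $K_0\le K$, the right side of (3.2) is $\approx K^{-2p}$, and

$$(1+\sigma K)K^2/n\approx K^{-2p}.\tag{5.1}$$

**5.1. Removing the attenuation.** Using the first half, regress $Y_r$ on $\mathcal S_{K_0}$ by least squares, and truncate the fitted function to $[-b,b]$. Call the result $\hat m_r$.

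Mourtada, Vaškevičius and Zhivotovskiy (2022) prove the following for any design distribution. If $E(Y^2\mid L)\le b^2$, then truncated minimum-norm least squares with $N$ regressors and $n$ observations has expected prediction error exceeding that of the best linear predictor by at most a universal constant times $b^2N/n$. Since $\nu\approx1$, Proposition 2.1 yields

$$E\int(\hat m_r-m_r)^2\,d\lambda\lesssim K_0^{-2p-1}+K_0^2/n\lesssim K^2/n.\tag{5.2}$$

The equations $P_rf=m_rPf$ are linear in $f$ once $m_r$ is given. We accordingly minimize the convex quadratic function

$$J(f')=\sum_{r=1}^2\int(P_rf'-\hat m_rPf')^2\,d\lambda$$

over all densities $f'$ with $0\le f'\le A$. Let $\tilde f$ attain the infimum to within $1/n$; it can be chosen measurably from a countable dense set.

The true $f$ is feasible, and $J(f)\le A^2\sum_r\int(\hat m_r-m_r)^2\,d\lambda$. Therefore

$$\sum_r\int(P_r\tilde f-m_rP\tilde f)^2\,d\lambda\le4A^2\sum_r\int(\hat m_r-m_r)^2\,d\lambda+2/n.$$

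By Proposition 4.1 and (5.2),

$$E\int\ell^4(P\tilde f-Pf)^2\,d\lambda\lesssim K^2/n.\tag{5.3}$$

**5.2. Reconstructing the image.** Index the second half of the sample by $i=1,\dots,n'$, and put $g=wf$. Let $\hat g$ minimize

$$\frac1{n'}\sum_i\ell_i^{-1}\big\|2\ell_iP\tilde f(L_i)Z_i-G_{L_i}g'\big\|_\Omega^2\tag{5.4}$$

over $g'\in\mathcal V_K$, taking the solution of least norm if there are several. Our estimator $\hat f$ is $\hat g/w$ truncated to $[0,A]$. It uses neither $a$ nor $a_0$, and it satisfies $w|\hat f-f|\le|\hat g-g|$.

The analysis of (5.4) follows the usual treatment of least squares with random design, as in Cohen, Davenport and Leviatan (2013). Write $|h|_n^2=n'^{-1}\sum_i|h|_{L_i}^2$. Let $\mathcal E$ be the event that $|h|_n^2\ge\frac12\int|h|_L^2\,\nu\,d\lambda$ for every $h\in\mathcal V_K$.

**LEMMA 5.1.** *The probability that $\mathcal E$ fails is $\lesssim K^{-2p}$.*

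PROOF. Plancherel's theorem gives $|h|_L^2\le2\pi\ell^{-1}\int h_L^2\,dt$, and the Cauchy–Schwarz inequality gives $|h|_L^2\le4\Omega\int h_L^2\,dt$. By (2.6) and (4.3), for $h\in\mathcal V_K$,

$$\sup_L|h|_L^2\lesssim\min(K^2,K/\sigma)(1+\sigma K)[h]_\sigma^2\lesssim K^2\int|h|_L^2\,\nu\,d\lambda.$$

In a suitable basis, the forms $|\cdot|_{L_i}^2$ are thus independent nonnegative definite matrices with mean the identity and norm at most some $R\lesssim K^2$. By the matrix Chernoff inequality [Tropp (2012)], their average has an eigenvalue below $\frac12$ with probability at most $\dim(\mathcal V_K)\exp\{-n'/(8R)\}$. Since $n/K^2\gtrsim K^{2p}$, this is $\lesssim K^{-2p}$. □

PROOF OF THE UPPER BOUND IN THEOREM 3.3. Condition on the first half of the sample and on the lines in the second half. By (4.4),

$$2\ell_iP\tilde f(L_i)Z_i=G_{L_i}\Pi g+G_{L_i}(g-\Pi g)+R_i+\epsilon_i,$$

where $R_i=\{P\tilde f(L_i)/Pf(L_i)-1\}G_{L_i}g$ and the $\epsilon_i$ are independent with mean zero. Again by (4.4),

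$$\ell_i^{-1}\|R_i\|_\Omega^2\lesssim\ell_i^4\{P\tilde f(L_i)-Pf(L_i)\}^2,$$

and the covariance operator of $\ell_i^{-1/2}\epsilon_i$ has norm $\lesssim1$.

Minimizing (5.4) is an orthogonal projection, in a real Hilbert space, onto a subspace of dimension $\lesssim K^2$. The projected noise therefore has expected squared norm $\lesssim K^2/n$. The projection fixes the first term of the decomposition and does not increase the norms of the second and third. Removing the conditioning, and using (4.3) and (5.3), we obtain

$$E|\hat g-\Pi g|_n^2\lesssim[g-\Pi g]_\sigma^2+K^2/n.$$

On $\mathcal E$, (4.3) and (2.6) give $\|\hat g-\Pi g\|^2\lesssim(1+\sigma K)|\hat g-\Pi g|_n^2$. Since $\|g\|_{W^p(B)}\lesssim1$, it follows from (2.5) and (5.1) that

$$E\{1_{\mathcal E}\|\hat g-g\|^2\}\lesssim\|g-\Pi g\|^2+(1+\sigma K)K^2/n\lesssim K^{-2p}.$$

Off $\mathcal E$ the loss of $\hat f$ is at most $A^2$. Lemma 5.1 now gives $M(\hat f;f,a)\lesssim K^{-2p}$. □

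## 6. Lower bounds

We use Assouad's lemma and the two-point method in their Hellinger forms [Tsybakov (2009), Chapter 2].

**6.1. Known attenuation.** Since $r\ge r_a$, Theorem 3.3 will follow once we show that $r_a\gtrsim K^{-2p}$, with $K$ as in Section 5.

Choose $N\approx K^2$ disjoint discs of radius $1/(4K)$, with centres $x_j$, inside $\{|x|\le\frac12\}$. Let $\psi\ne0$ be smooth and supported in $\{|x|<\frac14\}$, with $|\psi|\le1$ and $\int\psi=0$. Put

$$f_\theta=1+\alpha\sum_j\theta_j\psi\{K(x-x_j)\},\qquad\theta\in\{-1,1\}^N,\qquad\alpha=cK^{-p}.$$

We have $\|f_\theta-1\|_{W^p}\lesssim\alpha K^p$, by differentiation for integer orders and by interpolation otherwise. For small $c$, therefore, $f_\theta\in\mathcal F$ and $f_\theta\ge\frac12$.

Suppose first that $a=1$. The density of $(L,T)$ is then $(2\pi^2)^{-1}k_\sigma*f_L$, where $k_\sigma$ is the density of $\sigma\xi$. Changing one sign alters $f_\theta$ on one disc. The lines meeting that disc have measure $\lesssim1/K$, and each meets it in an interval $I$ of length $|I|\le1/K$. The squared Hellinger distance between the two laws is consequently

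$$\lesssim\frac{\alpha^2}{K}\sup_L\int\frac{(k_\sigma*1_I)^2}{k_\sigma*1_{[-\ell,\ell]}}\,dt.$$

The integral is at most $|I|$, because $I\subset[-\ell,\ell]$. For a second bound, note that the chord contains $[t_1-\frac12,t_1+\frac12]$ whenever $t_1\in I$. Since $\sigma\le1$, the denominator at $t=t_1+\sigma z$ is at least $\Pr(|\xi-z|\le\frac12)$. By the Cauchy–Schwarz inequality and (2.3), the integral is at most

$$\frac{|I|^2}{\sigma}\int\frac{k(z)^2\,dz}{\Pr(|\xi-z|\le\frac12)}\le\frac{|I|^2}{\sigma}\sum_{j\in\mathbf Z}\ \sup_{j/2\le z\le(j+1)/2}k(z)\lesssim\frac{|I|^2}{\sigma}.$$

The squared distance is thus $\lesssim\alpha^2K^{-2}(1+\sigma K)^{-1}\lesssim c^2/n$, by (5.1).

For general $a$, multiplying two densities by $a$ and renormalizing multiplies their squared Hellinger distance by at most $4/a_0$. For small $c$, Assouad's lemma therefore gives $r_a\gtrsim N\alpha^2K^{-2}\approx K^{-2p}$. This completes the proof of Theorem 3.3. □

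The same argument with $\sigma=0$ gives the lower bound in the first row of Table 1. The lower bound in the second row follows from the case $\sigma=1$ by discarding $T$. For the upper bounds, use the orthogonal series estimators in the basis $\varphi_{jl}$ of the Appendix, truncated at degree $K$. By (A.1) their squared bias is $\lesssim K^{-2p}$, and their integrated variances are $\lesssim K^2/n$ and $\lesssim K^3/n$, respectively.

**6.2. Perturbations at the rim.**

PROOF OF THEOREM 3.4. Let $\psi\neq0$ now be a smooth function supported in $(1,2)$, with $|\psi|\le1$ and $\int\psi=0$. For $0<\delta\le\frac12$ and small $\alpha$, put

$$f=1,\qquad f'=1+h,\qquad h=\alpha\psi(w/\delta).$$

Since $w$ is uniformly distributed under $\mu$, the function $f'$ is a density and $\|h\|^2\approx\alpha^2\delta$. Take $a=Pf'/(1+\alpha)$ and $a'=1$. For small $\alpha$ these belong to $\mathcal A$, and $f'\in\mathcal B$. Under both $Q_{f,a}$ and $Q_{f',a'}$ the line has density $Pf'$, so $H^2\lesssim\int H_L^2\,d\lambda$.

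Fix a value $y$ of $T$, and put

$$F(z)=\tfrac12\{k(y-\sqrt z)+k(y+\sqrt z)\},\qquad D(y)=\sup_{|t|\le1}|k''(y-t)|.$$

Then $|dF/dz|\le D(y)$ on $(0,1)$. Both images are even on every chord, so $q_L(y)$ is the chord average of $F(t^2)$, and

$$q_L'(y)-q_L(y)=\frac1{2\ell Pf'}\int_{-\ell}^{\ell}\{F(t^2)-q_L(y)\}h_L(t)\,dt.\tag{6.1}$$

The expression in braces is at most $D(y)\ell^2$ in modulus. Hence (6.1) is $\lesssim\alpha D(y)\ell^2$ in modulus.

If $\ell^2>4\delta$, substitute $z=\ell^2-t^2$. The integral in (6.1) becomes

$$\alpha\int_\delta^{2\delta}\psi(z/\delta)\,\frac{F(\ell^2-z)-q_L(y)}{(\ell^2-z)^{1/2}}\,dz.$$

The fraction has derivative $\lesssim D(y)/\ell$ in modulus. Since $\int\psi=0$, (6.1) is then $\lesssim\alpha D(y)\delta^2/\ell^2$ in modulus.

For the normal density, $\int D^2/q_L\,dy$ is bounded uniformly in $L$. Also $\lambda(\ell\le x)\lesssim x^3$. It follows that

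$$H^2\lesssim\alpha^2\int\min(\ell^4,\delta^4\ell^{-4})\,d\lambda\lesssim\alpha^2\delta^{7/2}.\tag{6.2}$$

On the other hand $\|\nabla h\|\lesssim\|h\|/\delta$, so the Cauchy–Schwarz inequality in frequency gives $[h]_1^2\gtrsim\delta\|h\|^2\approx\alpha^2\delta^2$. Letting $\delta\to0$ proves the first assertion.

The weights defining $\mathcal F_{p,C}$ are at most $(j+1)^{2p}$ on basis functions of degree $j$. The lift of $h$ to the sphere $S^3$, described in the Appendix, is $\alpha\psi\{(z_3^2+z_4^2)/\delta\}$. Its derivatives of order $r$ are $O(\alpha\delta^{-r/2})$, and it is supported on a set of measure $O(\delta)$. By interpolation, its squared $W^p(S^3)$ norm is $\lesssim\alpha^2\delta^{1-p}$.

Take $\delta=\frac12n^{-2/(2p+5)}$ and $\alpha=c\delta^{(p-1)/2}$ with $c$ small. Then $f'\in\mathcal F_{p,C}$ by (A.1), and $nH^2\lesssim c^2$ by (6.2). The two-point method bounds the risk below by a multiple of $\|h\|^2\approx\delta^p$. □

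## 7. Some concluding remarks

The statistical results concern an idealized scanner. We have taken the body to be a known disc and the timing law to be known, and we have ignored scattered and accidental coincidences. Theorem 3.1 has no restriction on the shape of the body and holds in three dimensions when all lines are available. We have not derived exact rates in that generality.

Theorem 3.4 shows that unknown attenuation can change the rate for unweighted error on the classes $\mathcal F_{p,C}$. It does not decide whether the weight can be removed from Theorem 3.3, where the images are smoother at the rim.

Finally, our comparisons hold up to constant factors, and the estimator uses the value of $p$. Exact constants would give numerical equivalent sample sizes. They would say how many additional emission counts are needed to replace a transmission scan.

## APPENDIX

PROOF OF PROPOSITION 2.1. We use the singular value decomposition in Section 2.3 of Johnstone and Silverman (1990). There is an orthonormal basis of $L^2(\mu)$ consisting of polynomials $\varphi_{jl}$ of degree $j$, with $l=-j,-j+2,\dots,j$, such that

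$$P\varphi_{jl}=(j+1)^{-1/2}U_j(s)e^{il\varphi}.$$

The map $z\mapsto(z_1,z_2)$ carries the uniform distribution on $S^3\subset\mathbf R^4$ to $\mu$. Write $\bar g(z)=g(z_1,z_2)$ for the lift of $g$. By averaging over rotations of $(z_3,z_4)$, one sees that $\bar\varphi_{jl}$ is orthogonal to all polynomials of lower degree. It is therefore a spherical harmonic of degree $j$. For $g=\sum g_{jl}\varphi_{jl}$ it follows that

$$\sum(j+1)^{2p}|g_{jl}|^2\approx\|\bar g\|^2_{W^p(S^3)}\lesssim\|g\|^2_{W^p(B)}.\tag{A.1}$$

The inequality holds by the chain rule for integer $p$, and by interpolation otherwise.

Now regard functions of $(s,\varphi)$ as functions on $\mathcal M=S^3\times S^1$, by setting $s=z_1$. The uniform distribution on $\mathcal M$ induces $\lambda$. The functions $U_j(s)e^{il\varphi}$, for $j\ge0$ and $l\in\mathbf Z$, form an orthonormal basis of $L^2(\lambda)$. They are eigenfunctions of the Laplacian of $\mathcal M$, with eigenvalues $j(j+2)+l^2$. Since only terms with $|l|\le j$ occur in $Pg$, (A.1) gives

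$$\|Pg\|_{W^{p+1/2}(\mathcal M)}\lesssim\|g\|_{W^p(B)}.$$

Because $t=x\cdot u_\varphi^\perp$, each $P_rf$ is a sum of terms $P(x_1^ix_2^{r-i}f)$ multiplied by trigonometric polynomials in $\varphi$. Thus $Pf$, $P_1f$ and $P_2f$ are bounded in $W^{p+1/2}(\mathcal M)$, uniformly over $\mathcal F$. They are also bounded by $A$, and $Pf\ge1/A$.

Moser's inequality states that, for $\gamma>0$, a smooth function of finitely many functions bounded in $W^\gamma\cap L^\infty$ is itself bounded in $W^\gamma$ [Taylor (1991), Section 3.1]. It applies on a compact manifold by a partition of unity. Hence $m_r=P_rf/Pf$ is bounded in $W^{p+1/2}(\mathcal M)$. Truncating its expansion to $j,|l|\le K$ gives the result. □

PROOF OF PROPOSITION 2.2. Take a maximal $1/K$-separated set in the disc of radius $1-1/(2K)$, and partition $B$ into its Voronoi cells. There are $\lesssim K^2$ cells. Each is convex, contains a disc of radius $1/(2K)$, and lies in the concentric disc of radius $2/K$. Let $\mathcal V_K$ consist of the functions that are polynomials of degree at most $\lceil p\rceil$ on each cell.

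To prove the first part of (2.5), extend $g$ boundedly to $W^p(\mathbf R^2)$. Then apply the Bramble–Hilbert lemma, in the form valid for fractional orders [Dupont and Scott (1980)], on the larger discs. These discs have bounded overlap.

The function $e=g-\Pi g$ has mean zero on each cell. Poincaré's inequality gives $|\int e\eta\,dx|\lesssim K^{-1}\|e\|\,\|\nabla\eta\|$ for smooth $\eta$. The Fourier transform $\mathsf Fe$ therefore satisfies $\int|\mathsf Fe|^2|\zeta|^{-2}\,d\zeta\lesssim K^{-2}\|e\|^2$. The second part of (2.5) follows, because

$$(1+\sigma K)/(1+\sigma|\zeta|)\le1+K^2/|\zeta|^2.$$

Now let $g\in\mathcal V_K$. Form $\eta$ by multiplying $g$, on each cell, by a rescaled copy of a fixed smooth nonnegative bump supported in the smaller disc. Equivalence of norms on polynomials gives

$$\int g\eta\,dx\gtrsim\|g\|^2,\qquad\|\eta\|\lesssim\|g\|,\qquad\|\nabla\eta\|\lesssim K\|g\|.$$

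Consequently

$$\|g\|^4\lesssim[g]_\sigma^2\int(1+\sigma|\zeta|)|\mathsf F\eta|^2\,d\zeta\lesssim(1+\sigma K)[g]_\sigma^2\|g\|^2,$$

which is the first part of (2.6). Finally, on each cell $\sup g^2\lesssim K^2\int g^2\,dx$, and a line meets the cell in length $\lesssim\min(\ell,1/K)$. Summing over the cells gives the second part. □
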